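# The price of dropping ellipticity in robust principal components for irregularly sampled functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank $t$-models give principal component estimators that have bounded influence and can be computed from a few points per curve, but their Fisher consistency rests on a spherical distribution for the scores. For completely observed curves, exchangeable and sign-symmetric scores are enough. We show that this relaxation is impossible for sufficiently sparse data. Consider $d$ components in a spline space of dimension at least $d+3$, with $m$ observations per curve. If $d\ge 3m$, then for almost every choice of components no functional that is Fisher consistent under the weaker symmetry has bias $O(\varepsilon)$ on total variation $\varepsilon$-neighborhoods of the Normal model. At $t$-models the loss is a power of $\varepsilon$. An example with a specially constructed spline space shows that the threshold $3m$ cannot be lowered for Normal errors. For $d\ge 4m$, $m\ge3$, uniform sampling times and nondegenerate Normal errors, the optimal bias at almost every Normal model is $\varepsilon\{\log(1/\varepsilon)\}^{1/2+o(1)}$, and endogenous outliers are enough to force it.

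## 1. Introduction

A robust estimator of functional principal components should estimate the right functions when the data are clean, and it should move by $O(\varepsilon)$ when a fraction $\varepsilon$ of the curves is atypical. The two requirements are usually reconciled by a symmetry assumption, which ensures that downweighting extreme curves does not change the target. How much symmetry is needed depends on how the curves are observed, as two examples illustrate.

Suppose first that whole trajectories are available, as is nearly the case for daily Internet traffic profiles. Each centered curve can then be divided by its norm. The resulting spherical principal components have bounded influence, and they are Fisher consistent whenever the standardized scores are exchangeable and sign-symmetric [Marden (1999); Gervini (2008)].

Suppose now that each curve is seen at only $m$ irregular times, as in a clinical follow-up study. The norm of a curve is no longer available. Gervini (2009) obtained bounded influence in this setting with reduced-rank $t$-models, and his Theorem 1 gives Fisher consistency when scores and errors are jointly spherical. That is a much stronger assumption. For instance, independent scores satisfy it only if they are Normal.

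It is natural to ask whether a better estimator could work with sparse data under the assumption of the first example. We prove that, for generic components, none can once their number reaches $3m$. When it reaches $4m$ the obstruction is very concrete. A fraction $\varepsilon$ of outlying curves, lying in the span of the true components, can turn Normal data into data distributed *exactly* as a clean symmetric model. The first component of that model is rotated by an angle of larger order than $\varepsilon$.

Section 2 introduces the models and reviews earlier work. Section 3 gives the lower bounds, and Section 4 shows in what sense they are sharp. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Symmetric reduced-rank models

Let $b(t)\in\mathbb R^p$ be an orthonormal basis of a space of piecewise polynomials on $[0,1]$. For a time grid $\mathbf t=(t_1,\dots,t_m)$, let $B(\mathbf t)$ be the matrix with rows $b(t_j)^T$. We observe $(\mathbf t,x)$, where
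$$x=B(\mathbf t)\theta+B(\mathbf t)\Xi z+\sigma e,\qquad \Xi=H\Lambda^{1/2}.\tag{1}$$
Here $H$ is a *frame*, that is, a $p\times d$ matrix with orthonormal columns $h_k$, and $\Lambda$ is diagonal with entries $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. The grid has distribution $\pi$ and is independent of $(z,e)$. The mean is $\mu=\theta^Tb$ and the principal components are $\phi_k=h_k^Tb$. Throughout, $m,d\ge2$, and "almost every frame" refers to the uniform distribution.

In the *Normal model*, $(z,e)$ is standard Normal. In the *$t_\nu$-model*, it is standard multivariate $t$ with $\nu$ degrees of freedom. Let $G$ be the group of $d\times d$ signed permutation matrices. We consider two classes of models (1), in both of which all parameters are free.

- In $\mathcal S$, the law of $z$ is $G$-invariant, $0<E|z|^2<\infty$, and $e\sim N(0,I_m)$ is independent of $z$.
- In the larger class $\mathcal S^+$, $z$ is not identically zero, and $(Sz,Oe)$ has the law of $(z,e)$ for all $S\in G$ and all orthogonal $O$. This class contains the jointly spherical models.

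In $\mathcal S$ the scores are uncorrelated and have equal variances, so the $\phi_k$ are the ordinary principal components.

A functional $T$ is *Fisher consistent* on a class if it returns $\pm\phi_1$ at every model of the class. Let $\Delta(\phi,\phi')=\min\|\phi\pm\phi'\|$, with the $L^2$ norm. The maximum bias of $T$ at a model $P_0$ with first component $\phi_1$ is
$$\operatorname{bias}_T(\varepsilon)=\sup\{\Delta(T(P),\phi_1):d_{TV}(P,P_0)\le\varepsilon\}.$$
We call $T$ *locally robust* at $P_0$ if this is $O(\varepsilon)$. This is the guarantee that a bounded influence function provides for regular $M$-estimators. By the implicit function theorem, it holds for the local root of $E_P\psi=0$ if $\psi$ and its first two parameter derivatives are bounded and the expected derivative is invertible.

Define the modulus
$$\omega(\varepsilon)=\sup\{\Delta(\phi_1',\phi_1):P'\in\mathcal S,\ d_{TV}(P',P_0)\le\varepsilon\},$$
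where $\phi_1'$ is the first component of $P'$. Define $\omega^+$ in the same way from $\mathcal S^+$. As in Donoho and Liu (1988) and He and Simpson (1993), the modulus governs the optimal bias. Every $T$ that is Fisher consistent on $\mathcal S$ has $\operatorname{bias}_T(\varepsilon)\ge\omega(\varepsilon)$.

Conversely, take a sequence of models in $\mathcal S$ minimizing the distance to $P$, constant if $P\in\mathcal S$, and let $T(P)$ be a limit point of their first components. Then $\operatorname{bias}_T(\varepsilon)\le\omega(3\varepsilon)$ at every $P_0\in\mathcal S$. For independent uniform times this $T$ is Fisher consistent, because the covariance function is identified.

Existing positive results either avoid sparse data or assume more symmetry. Spatial-sign methods [Gervini (2008); Wang et al. (2023)] need the norms of the curves. The methods of Gervini (2009) and Boente and Salibián-Barrera (2021) handle sparse data and are justified under ellipticity. Zhong et al. (2022) adapt pairwise signs to longitudinal data, but their error bound contains a term of order $1/m$. Shao and Yao (2023) allow fixed $m$ and general distributions, but estimate the eigenfunctions of a transformed process. The lower bounds of Hall, Müller and Wang (2006) and Yan and Yao (2026) concern sampling error without contamination. We know of no earlier result showing that sparse sampling makes the weaker symmetry insufficient.

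## 3. Lower bounds on the bias

The main result shows that the gap between these two groups of methods cannot be closed. Put
$$\kappa_0=\frac{d-3m+1}{d+1}\quad\text{if }3m\le d<4m,\qquad \kappa_0=1\quad\text{if }d\ge4m.$$

**Theorem 1.** *Let $d\ge3m$ and $p\ge d+3$, and fix $b$, $\pi$ and $\Lambda$. For almost every frame $H$, all $\theta,\sigma,\nu$ and all $0<\kappa<\kappa_0$, the following hold for sufficiently small $\varepsilon$.*

*(a) At the Normal model, $\omega(\varepsilon)\ge\varepsilon\{\log(1/\varepsilon)\}^{\kappa/2}$.*

*(b) At the $t_\nu$-model, $\omega^+(\varepsilon)\ge\varepsilon^{1-\kappa/(\nu+3m+\kappa)}$.*

*(c) These bounds are realized by models $P'$ with the same $\theta$, $\sigma$, $\Lambda$ and $\operatorname{span}(\phi_1,\dots,\phi_d)$ as $P_0$. If $d\ge4m$, one can take*
$$P'=(1-\varepsilon)P_0+\varepsilon Q,$$
*where $Q$ follows (1) with the parameters of $P_0$ and another law for $(z,e)$. In the Normal case only the law of $z$ changes. When $d\ge 4m$, neither these laws nor the exceptional set of frames depends on $\pi$.*

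Thus no functional that is Fisher consistent on $\mathcal S$ is locally robust at these Normal models. This remains true if the mean, the eigenvalues, the noise level and the principal subspace are known. With two observations per curve, six components in the nine-dimensional spline space of the simulations in Gervini (2009) already meet the hypotheses. At the Cauchy model with $d\ge4m$, Fisher consistency on $\mathcal S^+$ forces a bias of at least $\varepsilon^{1-1/(3m+2)+o(1)}$.

The outliers in (c) are *endogenous* in the terminology of Gervini (2009), whose simulations found this type the more harmful. They do not alter the sampling times. In particular, for $d\ge4m$ the bounds hold on gross-error neighborhoods.

The number $3m$ has a simple informal explanation. A grid $\mathbf t$ reveals the characteristic function of $z$ only on a subspace $L_{\mathbf t}\subset\mathbb R^d$ of dimension at most $m$. As the grid varies, these subspaces sweep out a cone $V$ of dimension at most $2m$. A symmetry $S$ yields a bounded estimating equation by equating the characteristic function at $\xi\in L_{\mathbf t}$ and at $S\xi$. For that, $S\xi$ must belong to $V$. Apart from fixed points of $\pm S$, this happens for a typical grid only if $m+2m>d$.

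The proof approximates the derivative of the Normal model under a rotation by a $G$-invariant perturbation of the score distribution. The strategy is an $L^1$ counterpart of zero-information arguments for mixtures, such as those of Ishwaran (1999). The count for $d\ge4m$ is the one used for phase retrieval on semialgebraic sets by Bendory et al. (2023); the stability of that problem is studied by Amir et al. (2025). We prove the version we need directly.

## 4. Sharpness

In this section $t_1,\dots,t_m$ are independent and uniform on $[0,1]$, and $P_0$ is a Normal model with $\sigma>0$. The first result matches the logarithmic factor.

**Theorem 2.** *If $m\ge3$, then for every $b$, $d$, $H$ and $\Lambda$,*
$$\omega(\varepsilon)=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$

Together with Theorem 1, this determines the optimal bias of Fisher consistent functionals on $\mathcal S$. For $m\ge3$, $d\ge4m$, $p\ge d+3$ and almost every frame, it is
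$$\varepsilon\{\log(1/\varepsilon)\}^{1/2+o(1)}.$$
Truncating the covariance gives only the bound $\varepsilon\log(1/\varepsilon)$. The improvement comes from an estimating function that grows linearly in $x$. Two observations are combined so as to eliminate $z_1$, and a third is used to measure it.

The second result shows that the threshold in Theorem 1(a) is exact.

**Theorem 3.** *Let $2\le d\le3m-1$ and $p\ge d$. There are a $p$-dimensional space of cubic splines and a nonempty open set of pairs $(H,\Lambda)$ on which $\omega(\varepsilon)=O(\varepsilon)$, for all $\theta$ and all $\sigma>0$.*

Here the mean, the noise level and the principal subspace are all unknown. So slightly more than $d/3$ observations per curve can suffice for local robustness, although they are far too few to recover the scores of any individual.

## 5. Conclusion and discussion

For $d\ge3m$, the sphericity assumption behind reduced-rank $t$-estimators cannot be replaced by exchangeability and sign symmetry, whatever estimator is used. The proof uses only that $G$ is a finite orthogonal group containing $-I$, so a larger finite symmetry group would not help. One must accept a stronger model, a different target, or a bias of larger order than $\varepsilon$.

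The results have limits. They concern population functionals as $\varepsilon\to0$, and the constants are not explicit. Theorem 1 covers almost every frame, and says nothing about a particular one. Its least favorable scores need not be independent, so it does not address models with independent scores. Theorem 3 uses a spline space built for the purpose. We do not claim that the exponents are optimal for $3m\le d<4m$, for $m=2$, or at $t$-models.

## Appendix: Proofs

Constants $C$ may change from line to line. They may depend on the fixed parameters, but not on $\delta$, $\varepsilon$, $\mathbf t$ or the competing model. For matrices, $|\cdot|$ is the operator norm. A *dyadic* $\delta$ is a negative integer power of 2. In A.1–A.3 we assume the hypotheses of Theorem 1 and fix $0<\kappa<\kappa_0$.

### A.1. The observable cone

We use two standard facts about semialgebraic sets. Semialgebraic images and closures do not increase dimension [Bochnak, Coste and Roy (1998), Section 2.8]. A bounded semialgebraic set of dimension at most $k$ has a $\delta$-net of $O(\delta^{-k})$ points [Yomdin and Comte (2004), Chapter 5].

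Let $\mathcal K$ be the closure of $\{B(\mathbf t)^Tu:\mathbf t\in[0,1]^m,u\in\mathbb R^m\}$. It is a symmetric semialgebraic cone of dimension at most $2m$. Its set $\mathcal K_1$ of unit vectors has dimension at most $2m-1$. Put
$$V(H)=\Xi^T\mathcal K,\qquad L_{\mathbf t}(H)=\Xi^TB(\mathbf t)^T\mathbb R^m.$$
Call a unit vector $\xi$ *$\delta$-ambiguous* for $H$ if, for some $S\in G$,
$$\operatorname{dist}(S\xi,V(H))\le\delta\quad\text{and}\quad\min|S\xi\pm\xi|\ge\delta^\kappa.$$
Let $N_\delta(\mathbf t,H)$ be the least number of balls of radius $\delta$ covering the $\delta$-ambiguous vectors in $L_{\mathbf t}(H)$. This function and its suprema over balls of frames are semialgebraic, hence measurable.

**Lemma 1.** *For almost every $H$, all small dyadic $\delta$ and all frames $H'$ with $|H'-H|\le\delta$:*

*(i) the unit vectors of $V(H')$ are covered by $C\delta^{1-2m}$ balls of radius $\delta$;*

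*(ii) $\int N_\delta(\mathbf t,H')\,\pi(d\mathbf t)\le\delta^\kappa$;*

*(iii) if $d\ge4m$, then $N_\delta(\mathbf t,H')=0$ for every $\mathbf t$.*

*Proof.* Let $H$ be uniformly distributed. For orthonormal $c,f\in\mathbb R^p$, the matrix $Y=(H^Tc,H^Tf)$ has density proportional to $\det(I_2-Y^TY)^{(p-d-3)/2}$ on $\{|Y|<1\}$ [Eaton (1989), Chapter 7]. As $p\ge d+3$, the vector $(\Xi^Tc,\Xi^Tf)$ has a bounded density with bounded support. Hence, if $M$ is a $d\times2d$ matrix with $MM^T\succeq s^2I$, the image of this vector under $M$ has length at most $\delta$ with probability at most $C(\delta/s)^d$.

Write $\ell(c,c')=\min|c\pm c'|$. For unit vectors $c,v$, any $c'$, any $S\in G$ and any orthogonal projection $\Pi$, we obtain
$$P(|S\Xi^Tc-\Xi^Tc'|\le\delta)\le C\{\delta/\ell(c,c')\}^d,\tag{2}$$
$$P(|(I-\Pi)\Xi^Tc+\Pi\Xi^Tv|\le\delta)\le C\delta^d.\tag{3}$$
For (2), write $c'=\beta_1c+\beta_2f$ and take $M=[S-\beta_1I,\,-\beta_2I]$. Then $MM^T\succeq\{(1-|\beta_1|)^2+\beta_2^2\}I=\ell(c,c')^2I$. For (3), write $v=\beta_1c+\beta_2f$ and take $M=[I-\Pi+\beta_1\Pi,\,\beta_2\Pi]$. Then $MM^T=I$.

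Apply (3) with $\Pi=0$ on a $\delta$-net of $\mathcal K_1$. Since $d>2m-1$, almost every $H$ belongs, for some rational $a>0$, to
$$\Omega_a=\{H:|\Xi^Tc|\ge2a|c|\text{ for all }c\in\mathcal K\}.$$
Fix $a$ and let $H\in\Omega_a$. For small $\delta$, the matrix $\Xi'=H'\Lambda^{1/2}$ satisfies $|\Xi'^Tc|\ge a|c|$ on $\mathcal K$. So $c\mapsto\Xi'^Tc/|\Xi'^Tc|$ is uniformly Lipschitz on $\mathcal K_1$, which gives (i).

Suppose that $c$ is a unit vector in the range of $B(\mathbf t)^T$ and that the direction of $\Xi'^Tc$ is $\delta$-ambiguous for $H'$. Since $\delta=o(\delta^\kappa)$, there are $S\in G$ and $c'\in\mathcal K$ with
$$|c'|\le C,\qquad|S\Xi'^Tc-\Xi'^Tc'|\le C\delta,\qquad\ell(c,c')\ge\delta^\kappa/C.\tag{4}$$

*The case $d<4m$.* Take $\delta$-nets for $c$ and for $c'$, with $O(\delta^{1-m})$ and $O(\delta^{-2m})$ points. The nearest net points satisfy (4) with $\Xi$ in place of $\Xi'$ and a larger $C$. Thus $\sup_{H'}N_\delta(\mathbf t,H')$ is at most a constant times the number of such pairs of net points. By (2),
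$$E\Big\{1_{\Omega_a}\int\sup_{H'}N_\delta(\mathbf t,H')\,\pi(d\mathbf t)\Big\}\le C\delta^{1-3m+d(1-\kappa)}.$$
The exponent exceeds $\kappa$, because $\kappa<\kappa_0$. Markov's inequality and the Borel–Cantelli lemma give (ii).

*The case $d\ge4m$.* Let $\mathcal W$ be the closure of
$$\{(c,c',(c-c')/|c-c'|):c\in\mathcal K_1,\ c'\in\mathcal K,\ c'\ne c\}.$$
Both $\mathcal W$ and $\mathcal K_1\times\mathcal K$ have dimension at most $4m-1<d$. Let $\Pi_S$ be the projection onto the fixed space of $S$. Apply (2) on nets of the sets $\{\ell\ge1/n,\ |c'|\le n\}$, apply (3) on nets of $\{(c,v):(c,c,v)\in\mathcal W\}$, and let the mesh tend to zero. Almost surely, for all $S\in G$:

- (A) if $(c,c')\in\mathcal K_1\times\mathcal K$ and $S\Xi^Tc=\Xi^Tc'$, then $\ell(c,c')=0$;
- (B) if $(c,c,v)\in\mathcal W$, then $(I-\Pi_S)\Xi^Tc+\Pi_S\Xi^Tv\ne0$.

We claim that $|S\Xi'^Tc-\Xi'^Tc'|\ge\ell(c,c')/C$ on $\mathcal K_1\times\mathcal K$ for all $S$ and all $H'$ near $H$. Otherwise there are $\Xi_n\to\Xi$ and $c_n,c_n'$ with
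$$|S\Xi_n^Tc_n-\Xi_n^Tc_n'|<\ell(c_n,c_n')/n.$$
Replacing $(S,c_n')$ by $(-S,-c_n')$ where necessary and passing to a subsequence, we may assume that $S$ is fixed and $\ell(c_n,c_n')=|c_n-c_n'|$. The $c_n'$ are bounded because $H\in\Omega_a$. So the corresponding triples have a limit point $(c,c',v)\in\mathcal W$.

By (A), $c=c'$, and hence $(I-\Pi_S)\Xi^Tc=0$. Since $\Pi_SS=\Pi_S$, we also have $|\Pi_S\Xi_n^T(c_n-c_n')|\le|c_n-c_n'|/n$, so $\Pi_S\Xi^Tv=0$. This contradicts (B) and proves the claim. The claim rules out (4) for small $\delta$, which gives (iii) and therefore (ii). ∎

### A.2. Invariant approximation

If $g(\xi)=\int e^{i\xi^Tz}\,\check g(dz)$ for a finite complex measure $\check g$, let $\|g\|_*$ be the total variation norm of $\check g$. We identify measures with their densities when these exist. The norm is submultiplicative and does not increase under composition with a linear map. Write $\|g\|_{*,L}$ for the norm of the restriction to a subspace $L$.

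Let $|g|_n$ be the largest supremum of the derivatives of $g$ of order at most $n$. For smooth $g$ supported in a fixed ball, integration by parts gives $\int(1+|z|)|\check g(z)|\,dz\le C|g|_{d+2}$. Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to 1 on $|\xi|\le3$ and to 0 on $|\xi|\ge4$.

The first step makes a function invariant near the fixed spaces of $G$. It is a quantitative form of the classical argument that subspaces are sets of spectral synthesis.

**Lemma 2.** *Let $g$ be real, even, smooth and supported in $\{1/2\le|\xi|\le2\}$. For small $\eta$ there is a real, even, smooth $\tilde g$, supported in $\{1/3\le|\xi|\le3\}$, such that*
$$\|g-\tilde g\|_*\le C\eta|g|_{d+2},\qquad|\tilde g|_n\le C_n\eta^{-n}|g|_n,$$
*and $\tilde g(S\xi)=\tilde g(\xi)$ whenever $S\in G$ and $\min|S\xi\pm\xi|\le3\eta$.*

*Proof.* Put $\chi_S(\xi)=\chi((S\xi-\xi)/\eta)$. For $J\subset G$, let $\Pi_J$ project onto the vectors fixed by every element of $J$. Define
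$$w_J=\prod_{S\in J}\chi_S\prod_{S\notin J}(1-\chi_S),\qquad\tilde g(\xi)=\sum_Jw_J(\xi)g(\Pi_J\xi).$$
Then $\sum_Jw_J=1$ and $\|w_J\|_*\le C$. On the support of $w_J$ we have $|\xi-\Pi_J\xi|\le C_0\eta$, because $\max_{S\in J}|S\xi-\xi|$ is a norm on $\ker\Pi_J$. The assertions about support and derivatives follow, and $\tilde g$ is even.

Reindexing the sum by $J\mapsto SJS^{-1}$ gives $\tilde g(S\xi)=\sum_Jw_J(\xi)g(S\Pi_J\xi)$. If $|S\xi-\xi|\le3\eta$, only sets $J$ containing $S$ contribute, and for them $S\Pi_J=\Pi_J$. Thus $\tilde g(S\xi)=\tilde g(\xi)$. If $|S\xi+\xi|\le3\eta$, use $-S$ and evenness.

Finally, with $\zeta=\xi-\Pi_J\xi$,
$$w_J(\xi)\{g(\xi)-g(\Pi_J\xi)\}=w_J(\xi)\int\check g(z)\,e^{iz^T\Pi_J\xi}\,\chi\Big(\frac{\zeta}{C_0\eta}\Big)(e^{iz^T\zeta}-1)\,dz.$$
As a function of $\zeta\in\mathbb R^d$, the product of the last two factors has norm $\int|\check\chi(y-C_0\eta z)-\check\chi(y)|\,dy\le C\eta|z|$. Integrate in $z$ and sum over $J$. ∎

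The second step extends $\tilde g$ from the cone to an invariant function. The estimate on thin cones is of the kind used by Seeger, Sogge and Stein (1991).

**Lemma 3.** *Let $H'$ and $\delta$ be as in Lemma 1, and let $\tilde g$ be given by Lemma 2 with $\eta=\delta^\kappa$. There is a real, smooth, $G$-invariant $F$, supported in $\{1/3\le|\xi|\le3\}$, such that for all $n$ and $\mathbf t$,*
$$|\check F(z)|\le C_n|g|_n\,\delta^{d-2m}(1+\delta|z|)^{-n},\qquad\|F-\tilde g\|_{*,L_{\mathbf t}(H')}\le C|g|_{d+2}\,N_\delta(\mathbf t,H').$$

*Proof.* Write $V=V(H')$ and $L=L_{\mathbf t}(H')$. Mollify the indicator of the $\delta/2$-neighborhood of $V$ at scale $\delta/2$, and evaluate the result at $\xi/|\xi|$. This gives a function $A_0(\xi)\in[0,1]$ that equals 1 on $V\setminus\{0\}$ and vanishes if $\operatorname{dist}(\xi/|\xi|,V)>\delta$. Its $n$th derivatives with respect to the direction are $O(\delta^{-n})$.

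Let $\varrho$ be smooth on $[0,\infty)$ with $\varrho(y)=1/y$ for $y\ge1$. Set
$$A(\xi)=A_0(\xi)\,\varrho\Big(\sum_{S\in G}A_0(S\xi)\Big),\qquad F(\xi)=\sum_{S\in G}A(S\xi)\tilde g(S\xi).$$
Then $F$ is invariant and $|F|_n\le C_n\delta^{-n}|g|_n$. Its support has volume at most $C\delta^{d-2m}$, by Lemma 1(i). Integration by parts gives the first bound.

On $V\setminus\{0\}$ we have $\sum_SA(S\xi)=1$. Therefore, on $L$,
$$F(\xi)-\tilde g(\xi)=\sum_SA(S\xi)\{\tilde g(S\xi)-\tilde g(\xi)\}.\tag{5}$$
By Lemma 2, this vanishes unless $1/3\le|\xi|\le3$ and $\xi/|\xi|$ is $\delta$-ambiguous.

Take a maximal $\delta$-separated set $\{\xi^i\}$ of ambiguous vectors in $L$. It has at most $CN_\delta(\mathbf t,H')$ elements, and the functions $\psi_i^0(\xi)=\chi((\xi/|\xi|-\xi^i)/\delta)$ have bounded overlap. Let $\psi_i$ be $\psi_i^0\varrho(\sum_j\psi_j^0)$ times a fixed smooth function of $|\xi|$ that equals 1 on $[1/3,3]$ and is supported in $[1/4,4]$. Then $\sum_i\psi_i=1$ wherever (5) is nonzero.

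Use linear coordinates $\xi=y_1\xi^i+\delta y'$ on $L$, with $y'\perp\xi^i$. The support of $\psi_i$ is bounded in these coordinates and has $y_1\ge1/8$. On it, $|\xi|$ and $(\xi/|\xi|-\xi^i)/\delta$ have derivatives in $y$ bounded uniformly in $\delta$. So does $\psi_i(\xi)A(S\xi)$, whose norm on $L$ is therefore at most $C$. Multiply (5) by $\sum_i\psi_i$ and use $\|\tilde g\|_*\le C|g|_{d+2}$. ∎

**Lemma 4.** *Let $g^\circ(\xi)=\xi_1\xi_2e^{-|\xi|^2/2}$, and let $H'$ and $\delta$ be as in Lemma 1. Then $\check g^\circ=k+r+f$, where $k,r,f$ are real functions with finite absolute moments of all orders, and:*

*(i) $k$ is $G$-invariant and $|k(z)|\le C_n\delta^{d-2m}(1+\delta|z|)^{-n}$ for every $n$;*

*(ii) $\int|r|\le C\delta^\kappa$;*

*(iii) $\int f=0$, and the Fourier transform $\hat f$ satisfies $\int\|\hat f\|_{*,L_{\mathbf t}(H')}\,\pi(d\mathbf t)\le C\delta^\kappa$. If $d\ge4m$, it vanishes on every $L_{\mathbf t}(H')$.*

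*Proof.* A radial dyadic partition of unity gives $g^\circ(\xi)=\sum_{j\in\mathbb Z}g_j(2^{-j}\xi)$, with each $g_j$ as in Lemma 2. Since $g^\circ$ has a double zero at the origin and Gaussian decay,
$$|g_j|_n\le C_n4^j\quad(j\le0),\qquad|g_j|_n\le C_n2^{-(d+1)j}\quad(j>0).$$
Let $\delta_j=\delta\max(1,2^{-j})$, and let $\delta^*$ be a threshold below which Lemmas 1–3 apply. If $\delta_j\le\delta^*$, construct $\tilde g_j$ and $F_j$ at scale $\delta_j$. This is allowed because $|H'-H|\le\delta\le\delta_j$. Otherwise put $\tilde g_j=F_j=0$. In both cases $\|g_j-\tilde g_j\|_*\le C\delta_j^\kappa|g_j|_{d+2}$.

Define $\hat k$, $\hat r$ and $\hat f$ by summing $F_j$, $g_j-\tilde g_j$ and $\tilde g_j-F_j$, respectively, evaluated at $2^{-j}\xi$. Since $\sum_j\delta_j^\kappa|g_j|_{d+2}\le C\delta^\kappa$, Lemmas 1–3 give (ii) and (iii). The $j$th term of $k$ is at most
$$C_n|g_j|_n\,2^{jd}\delta_j^{d-2m}(1+2^j\delta_j|z|)^{-n}.$$
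Here $2^j\delta_j\ge\delta$ for all $j$, and $2^{jd}\delta_j^{d-2m}\le\delta^{d-2m}$ for $j\le0$. Summing gives (i).

Only finitely many negative $j$ contribute to $k$ and $f$, and the sums over $j>0$ converge with every polynomial weight. Hence $k$, $f$ and $r=\check g^\circ-k-f$ have all moments. ∎

### A.3. Proof of Theorem 1

Let $0<\alpha\le\delta$, and let $O_\alpha$ rotate the first coordinate axis toward the second through the angle $\alpha$. Put $H'=HO_\alpha$ and $\Xi'=H'\Lambda^{1/2}$. Then $|H'-H|\le\delta$ and $\Delta(\phi_1',\phi_1)\ge\alpha/2$.

If $z^0$ is standard Normal, then $\Xi z^0=\Xi'z$ with $z=\Lambda^{-1/2}O_\alpha^T\Lambda^{1/2}z^0$. Let $\gamma_\alpha$ be the density of this $z$. Up to $O(\alpha^2)$, its covariance matrix differs from $I$ only in the entries $(1,2)$ and $(2,1)$. These equal $-\alpha c_0$, where $c_0=(\lambda_1-\lambda_2)/\sqrt{\lambda_1\lambda_2}$. Hence $\gamma_\alpha=\gamma_0+\alpha c_0\check g^\circ+O(\alpha^2)$ in $L^1$. By Lemma 4,
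$$\gamma_\alpha=\rho+r_1+\alpha c_0f,\qquad\rho=\gamma_0+\alpha c_0k,\qquad\int|r_1|\le C\alpha\delta^\kappa.$$

*Construction of the competing model.* Let $W=1$ in the Normal case and $W=(\nu/\chi_\nu^2)^{1/2}$ in the $t_\nu$ case. For a signed density $h$ on $\mathbb R^d$, let $h^W$ be the density on $\mathbb R^{d+m}$ obtained by taking the product of $h$ with $N(0,I_m)$ and multiplying the vector by an independent $W$. Then $P_0$ is model (1) with matrix $\Xi'$ and with density $\gamma_\alpha^W$ for $(z,e)$.

Write $\rho^W=\rho_+-\rho_-$ for the decomposition into positive and negative parts. Set $r_2=r_1^W-\rho_-$ and
$$\rho'(z,e)=Z^{-1}\Big\{\rho_+(z,e)+\sum_{S\in G}|r_2(Sz,e)|\Big\},$$
where $Z$ makes $\rho'$ a probability density. Let $P'$ be the model with parameters $\theta,\Xi',\sigma$ and density $\rho'$.

This density is $G$-invariant in $z$ and radial in $e$, so $P'\in\mathcal S^+$. In the Normal case it is the product of the standard Normal density of $e$ and a density of $z$ with finite moments, so $P'\in\mathcal S$. Moreover,
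$$Z\rho'=\gamma_\alpha^W+q-\alpha c_0f^W,\qquad q(z,e)=\sum_S|r_2(Sz,e)|-r_2(z,e)\ge0,\tag{6}$$
and $Z=1+\int q$.

The image of $f$ under $z\mapsto B(\mathbf t)\Xi'z$ has Fourier transform $u\mapsto\hat f(\Xi'^TB(\mathbf t)^Tu)$. Its total variation norm is therefore at most $\|\hat f\|_{*,L_{\mathbf t}(H')}$. Adding independent errors, multiplying by $W$ and adding the mean do not increase this norm. Thus (6) and Lemma 4(iii) give
$$d_{TV}(P',P_0)\le C\Big(\alpha\delta^\kappa+\int\rho_-\Big).\tag{7}$$
If $d\ge4m$, the image of $f^W$ is zero for every $\mathbf t$. Then $P'$ is exactly a mixture of $P_0$ and the law induced by $q$, and the weight of the latter obeys the bound in (7).

*The Normal model.* Fix $\tau>0$ and put $R=\delta^{-1-\tau}$. If $\alpha\le e^{-R^2}$ and $\delta$ is small, then $\rho\ge0$ on $|z|\le R$, because $k$ is bounded. Lemma 4(i) with $n$ large gives
$$\int\rho_-\le\alpha c_0\int_{|z|>R}|k|\le C_n\alpha\,\delta^{-2m+\tau(n-d)}\le C\alpha\delta.$$
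Given $\varepsilon$, take the smallest dyadic $\delta$ with $e^{-R^2}\ge\sqrt\varepsilon$. Take $\alpha=\varepsilon\delta^{-\kappa}/C_1$ with $C_1$ large. For small $\varepsilon$ we have $\alpha\le\sqrt\varepsilon\le\min(\delta,e^{-R^2})$, and (7) is at most $\varepsilon$. Also
$$\alpha\ge\varepsilon\{\log(1/\varepsilon)\}^{\kappa/(2+2\tau)}/C.$$

*The $t_\nu$-model.* Put $y=(z,e)$ and $D=d+m$. The density of $W$ is at most $Cw^{-\nu-1}$, and $EW^{-D}<\infty$. Lemma 4(i) with $n>D+\nu$ gives
$$|k^W(y)|\le C\delta^{d-2m}E\{W^{-D}(1+\delta|y|/W)^{-n}\}\le C\delta^{d-2m}(1+\delta|y|)^{-D-\nu}\le C\delta^{-\nu-3m}\gamma_0^W(y).$$
Thus $\rho_-=0$ if $\alpha=\delta^{\nu+3m}/C_1$ with $C_1$ large. Take the largest dyadic $\delta$ for which the bound (7) is at most $\varepsilon$. Then
$$\alpha\ge\varepsilon^{1-\kappa/(\nu+3m+\kappa)}/C.$$

Now let $\kappa$ increase to $\kappa_0$ along a sequence, and take $\tau$ small. This absorbs the constants and proves (a) and (b) outside a single null set.

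For (c), add part of $P_0$ to the contaminating law so that its weight is exactly $\varepsilon$. Since $\Xi'$ and $\Xi$ have the same range, this law can be written with matrix $\Xi$ after a linear change of the scores. For $d\ge4m$ the construction never uses $\pi$. ∎

### A.4. Proof of Theorem 2

Let $P'\in\mathcal S$ satisfy $d_{TV}(P',P_0)\le\varepsilon$, and mark its parameters with primes. Put $\Gamma=\Xi\Xi^T$, $\Gamma'=\Xi'\Xi'^T$ and $l=\sqrt{\log(1/\varepsilon)}$. Rescaling $z$, we may assume $\operatorname{tr}\Gamma'=\operatorname{tr}\Gamma$. Steps 1–3 need only $m\ge2$.

Every $g$ in the spline space has $\sup|g|\le C\|g\|$. Consequently
$$\operatorname{Leb}\{t:|g(t)|\ge\|g\|/2\}\ge1/C.\tag{8}$$

*Step 1: the mean.* The function $\operatorname{sgn}\{x_1-\mu'(t_1)\}\operatorname{sgn}\{\mu(t_1)-\mu'(t_1)\}$ has mean zero under $P'$. By (8), its mean under $P_0$ is at least $\min(\|\mu-\mu'\|,1)/C$. Hence $\|\mu-\mu'\|\le C\varepsilon$. Since $\sigma>0$, replacing $\mu$ by $\mu'$ moves $P_0$ by $O(\varepsilon)$. We may therefore assume that both means are zero and $d_{TV}(P',P_0)\le C\varepsilon$.

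*Step 2: symmetric truncation.* Choose $R=Cl$ with $P_0(|x_1|>R)\le\varepsilon$. Under $P'$ we have $x_1=X(t_1)+\sigma'e_1$, where $X=b^T\Xi'z$. The two terms are independent and symmetric, so each exceeds $R$ in absolute value with probability $O(\varepsilon)$. By (8), $P'(\|X\|>2R)=O(\varepsilon)$.

Since $\|X\|\ge\sqrt{\lambda_1'}|z_1|$ and the scores are exchangeable, the event
$$\Big\{\sqrt{\lambda_1'}\max_k|z_k|\le2R\Big\}\cap\Big\{\sigma'\max_j|e_j|\le R\Big\}$$
has probability $1-O(\varepsilon)$. Let $E''$ denote expectation conditional on this event. Conditionally, $z$ is still $G$-invariant, the errors are still symmetric and independent of each other and of $z$, and $|x|\le Cl$. The Normal tails of $P_0$ then give
$$|E''\psi-E_0\psi|\le C\varepsilon l^i\quad\text{whenever }|\psi(\mathbf t,x)|\le C(1+|x|)^i,\quad i=1,2.\tag{9}$$

*Step 3: localization.* Apply (9) to $x_1x_2b(t_1)b(t_2)^T$. This gives $(E''z_1^2)\Gamma'=\Gamma+O(\varepsilon l^2)$. Taking traces shows that $E''z_1^2\to1$. Next apply (9) to $x_1^2$, and note that $E''e_1^2\to1$. We conclude that, uniformly in $P'$,
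$$\Gamma'\to\Gamma\quad\text{and}\quad\sigma'\to\sigma\qquad\text{as }\varepsilon\to0.\tag{10}$$

*Step 4: an estimating function of linear growth.* Let $y=\phi_1'(t_2)x_1-\phi_1'(t_1)x_2$, and let $v(\mathbf t)\le C$ be its conditional variance under $P_0$. Put
$$\psi=b(t_1)\,\phi_1'(t_2)\,e^{v(\mathbf t)/2}\sin(y)\,\phi_1'(t_3)\,x_3.$$
Under $P'$, the variable $y$ does not involve $z_1$. Averaging $\phi_1'(t_3)x_3$ over $t_3$ and $e_3$ gives $\sqrt{\lambda_1'}z_1$. Sign symmetry therefore yields $E''\psi=0$.

Under $P_0$, $E(x_3\sin y\mid\mathbf t)=e^{-v(\mathbf t)/2}\operatorname{cov}(x_3,y\mid\mathbf t)$. Integrating over the times gives
$$E_0\psi=\Gamma h_1'-(h_1'^T\Gamma h_1')h_1'.$$
By (9), this vector is $O(\varepsilon l)$. By (10), $h_1'^T\Gamma h_1'\to\lambda_1>\lambda_2$. Projecting onto the orthogonal complement of $h_1$ shows that $\min|h_1'\pm h_1|=O(\varepsilon l)$. ∎

### A.5. Proof of Theorem 3

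Fix $\Xi_0=H_0\Lambda_0^{1/2}$ with distinct eigenvalues.

*Step 1: finitely many identities.* Call $(S,c,c',v)$ a *match* if $S\in G$, $v\in\{1,2\}$ and $\Xi_0^Tc=S\Xi_0^Tc'\ne0$. To a match associate the linear form
$$\mathcal L(D,\varsigma)=c^TDc-c'^TDc'+\varsigma m(1-v^2),$$
defined for real $\varsigma$ and symmetric $p\times p$ matrices $D$ of trace zero.

Suppose all these forms vanish at $(D,\varsigma)$. Comparing $v=1$ with $v=2$ gives $\varsigma=0$. Taking $S=I$ shows that $c^TDc$ is a quadratic form in $\Xi_0^Tc$. The other choices of $S$ make this form $G$-invariant, so $D$ is a multiple of $\Xi_0\Xi_0^T$. As its trace is zero, $D=0$. Hence there are finitely many matches and a constant $c_1>0$ such that
$$\sum|\mathcal L(D,\varsigma)|\ge c_1(|D|+|\varsigma|).\tag{11}$$

*Step 2: the spline space.* For each of these matches choose vectors $y_j,y_j',w_j$, $1\le j\le m$, that together span $\mathbb R^d$ and satisfy $\sum_jy_j=\sum_jy_j'=\Xi_0^Tc$. This is possible because $d\le3m-1$: besides the nonzero vector $\Xi_0^Tc$, there are $3m-2$ free vectors.

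Since $\Xi_0^T$ is onto, there are $a_j,a_j',\dot a_j,\dot a_j'\in\mathbb R^p$ with
$$\Xi_0^Ta_j=y_j,\qquad vS\Xi_0^Ta_j'=y_j',\qquad\Xi_0^T\dot a_j=vS\Xi_0^T\dot a_j'=w_j,$$
$$\sum_ja_j=c,\qquad v\sum_ja_j'=c'.$$
Assign to each match its own $2m$ points $t_j^0,s_j^0\in(0,1/2)$, all distinct. We require that, for small $\tau$,
$$b(t_j^0+\tau)=a_j+\tau\dot a_j,\qquad b(s_j^0+\tau)=a_j'+\tau\dot a_j'.$$

To construct such a basis, expand each affine function in cubic B-splines on a fine uniform grid, and keep the terms whose supports contain the assigned point. The sum $b^0$ of all retained terms is uniformly bounded and has arbitrarily small support in $(0,1/2)$. So $J_0=\int b^0b^{0T}\prec I$. Let $b^1$ consist of $p$ B-splines of norm one with disjoint supports in $(1/2,1)$. Then $b=b^0+(I-J_0)^{1/2}b^1$ is orthonormal and has the required form.

*Step 3: the matches persist.* For $\tau,\vartheta\in\mathbb R^m$, put $\mathbf t=\mathbf t^0+\tau$ and $\mathbf s=\mathbf s^0+\tau+\vartheta$. Consider the equation
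$$\Xi'^TB(\mathbf t)^Tu=S\,\Xi'^TB(\mathbf s)^Tu'\tag{12}$$
in the $3m$ unknowns $(u,u',\vartheta)$. If $\Xi'=\Xi_0$, it is solved by $(\mathbf 1,v\mathbf 1,0)$ for every small $\tau$. At $\tau=0$ its Jacobian has columns $y_j$, $-y_j'/v$ and $-w_j$, so it has rank $d$.

Freeze all but $d$ suitable unknowns. The implicit function theorem gives a solution that is smooth in $(\tau,\Xi')$ and equals $(\mathbf 1,v\mathbf 1,0)$ when $\Xi'=\Xi_0$. Write $c_\tau=B(\mathbf t)^Tu$ and $c_\tau'=B(\mathbf s)^Tu'$. Choose a cube $U$ around $0$ and an open neighborhood $\mathcal N$ of $\Xi_0$ so small that, for $\tau\in U$ and $\Xi'\in\mathcal N$:

- the map $\tau\mapsto\mathbf s$ is injective, with Jacobian at least $1/2$;
- inequality (11) holds, with constant $c_1/2$, for the perturbed forms $\mathcal L_\tau(D,\varsigma)=c_\tau^TDc_\tau-c_\tau'^TDc_\tau'+\varsigma(|u|^2-|u'|^2)$.

*Step 4: the bias bound.* Let $P_0$ have $\Xi\in\mathcal N$, with distinct eigenvalues, and let $P'$ be as in A.4. By Steps 1–3 of that proof we may take both means to be zero. After changing the signs of columns, we also have $\Xi'\in\mathcal N$ for small $\varepsilon$. Put $D=\Gamma'-\Gamma$ and $\varsigma=\sigma'^2-\sigma^2$.

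Let $\Psi_P(\mathbf t,u)=E_P\{\cos(u^Tx)\mid\mathbf t\}$. The two models have the same uniform design, so
$$\int\sup_u|\Psi_{P'}(\mathbf t,u)-\Psi_{P_0}(\mathbf t,u)|\,d\mathbf t\le C\varepsilon.$$
By (12) and $G$-invariance, $e^{\sigma'^2|u|^2/2}\Psi_{P'}(\mathbf t,u)$ is unchanged when $(\mathbf t,u)$ is replaced by $(\mathbf s,u')$. On the other hand,
$$e^{\sigma'^2|u|^2/2}\Psi_{P_0}(\mathbf t,u)=\exp\{-(c_\tau^T\Gamma c_\tau-\varsigma|u|^2)/2\},$$
and similarly at $(\mathbf s,u')$. The exponents are bounded. Changing variables from $\tau$ to $\mathbf t$ and to $\mathbf s$ therefore gives
$$\int_U\big|c_\tau^T\Gamma c_\tau-c_\tau'^T\Gamma c_\tau'-\varsigma(|u|^2-|u'|^2)\big|\,d\tau\le C\varepsilon.$$
Equation (12) also implies $c_\tau^T\Gamma'c_\tau=c_\tau'^T\Gamma'c_\tau'$, so the integrand equals $|\mathcal L_\tau(D,\varsigma)|$. Summing over the matches yields $|\Gamma'-\Gamma|\le C\varepsilon$. Since $\lambda_1$ is simple, $\Delta(\phi_1',\phi_1)\le C\varepsilon$. ∎
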